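# Channels That Die: The Exact Second-Order Loss for Erasure Channels and for Linear Codes on the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete memoryless channel is used without feedback until it fails at a random time $T$, and bits must be delivered in order. Let $T=\lceil n\Theta\rceil$, where $\Theta$ has finite variance, an almost everywhere continuous density $f$, and survival function $R$. For every channel with capacity $C>0$ and dispersion $\rho>0$, we show that tree codes with vanishing error probability deliver on average at least
$$C\,\mathrm E[T]-(1+o(1))\,\tfrac32(C\rho)^{1/3}n^{2/3}\int_0^\infty f^{1/3}R^{2/3}$$
nats. The constant is optimal among all codes on erasure channels, and among all linear codes on binary symmetric channels. For unrestricted codes on binary symmetric channels we prove a converse with a smaller explicit constant. We also show that, at small crossover probability, nonlinear codes deliver more correct bits than any linear code.

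> *"Life's brief span forbids us to begin long hopes."* (Horace, *Odes* I.4)

## I. Introduction

Batteries drain, probes are destroyed, and links are severed, often without warning to the transmitter. The value of such a link is the amount of data it conveys before it fails. A transmitter that knew the failure time $T$ could convey about $CT$ nats. This paper determines how much is lost by not knowing it.

Varshney, Mitter, and Goyal [1] formulated the problem for sequences of separate block codes. With blocklengths $n_i$ and error probability $\eta$ per block, they obtain the expected volume
$$\sum_i \Pr[T>n_1+\dots+n_i]\,\ln M^*(n_i,\eta),\tag{1}$$
where $M^*$ is the largest size of a block code. They optimize the blocklengths, and leave open what could be gained from tree codes, from decoding an interrupted block, or from letting the decoder declare erasures. Related work treats outage on fading channels that die [2] and sequences of block codes on channels that wear out [3].

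We allow all three possibilities, keeping only the requirement that data be delivered in order. For long-lived channels we find the optimal loss, including its constant, over all codes on erasure channels and over linear codes on binary symmetric channels (BSCs). The achievability half holds for every discrete memoryless channel (DMC) of positive capacity and dispersion. The constant does not depend on $\eta$. By contrast, under geometric death and for small $\eta$, the loss of (1) is larger by a factor of order $(\ln 1/\eta)^{1/3}$.

Counting the correctly decoded prefix follows variable-to-fixed coding [4]. Random tree codes are classical [5]. Their behavior near capacity at a fixed delay is studied in [6], [7], and in-order delay on erasure channels is studied in [8], [9]. Our analysis of tree codes uses a version of Martinian's information debt [10]. The converses in [7], [8] concern exponents, and they assume either prescribed arrival times for the data or a particular class of codes. Here the encoder holds all the data from the start and need not have any tree structure, so the converse is the main task.

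The converse works with the derivative of mutual information with respect to capacity, which is the generalized EXIT function of [11]. We show that this derivative bounds from below the information that has been received but cannot yet be decoded. We then show that the derivative can be kept small only by wasting capacity. The sharp form of this trade-off comes from an auxiliary queue and an adaptation of Efron's monotonicity theorem [12].

Section II gives the channel model and Section III the performance criteria. Section IV states the main result and proves its achievability and converse bounds. Section V optimizes the scheme, compares it with (1), and treats nonlinear codes. Section VI lists open problems.

## II. Channel Model

While alive, the channel is a DMC $W(y|x)$ with finite alphabets $\mathcal X,\mathcal Y$, capacity $C>0$, and capacity-achieving output law $Q$. Its dispersion $\rho$ is the least variance of $\ln[W(Y|X)/Q(Y)]$ over capacity-achieving inputs. We assume $\rho>0$.

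The channel is alive at times $1,\dots,T$, and afterwards emits a symbol that never occurs while it is alive. The receiver therefore knows $T$, which is independent of the data and the noise.

**Assumption 1.** $T=\lceil n\Theta\rceil$ for a fixed random variable $\Theta>0$ with $\mathrm E\Theta^2<\infty$ and an almost everywhere continuous density $f$.

Write
$$R(x)=\Pr[\Theta>x],\qquad J=\int_0^\infty f(x)^{1/3}R(x)^{2/3}\,dx .$$
Hölder's inequality gives $0<J\le(\mathrm E\Theta)^{2/3}$, with equality exactly when $\Theta$ is exponential.

The converse concerns two families of channels, each driven by i.i.d. Bernoulli($p$) variables $\xi_s$. In both, $Y_s=X_s$ when $\xi_s=1$.

- In the *$q$-ary erasure channel*, $0<p<1$, and $X_s$ is erased when $\xi_s=0$. Put $\Delta=\ln q$.
- In the *BSC*, $p=1-\varepsilon$ with $0<\varepsilon<\frac12$, and $X_s$ is flipped when $\xi_s=0$. Put $\tau=1-2\varepsilon=\tanh a$ and $\Delta=2a$.

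In both families,
$$\ln\frac{W(Y_s|X_s)}{Q(Y_s)}=C+b_s,\qquad b_s=\Delta(\xi_s-p),\qquad \rho=\Delta^2p(1-p),\qquad \frac{dC}{dp}=\Delta .\tag{2}$$
For the BSC, define $\underline C$ by $1/\underline C=1/\rho+1/(\tau a)$.

## III. Communication System

The data are independent equiprobable bits $U=(U_1,\dots,U_k)$.

**Definition 1.** A *code* consists of an encoder $\{0,1\}^k\to\mathcal X^N$, for some $k$ and $N$, and a decoder. For each $t\le N$ the decoder maps $Y^t$ to a binary string $\hat U$ of length at most $k$. The remaining bits are declared erased. A binary code is *linear* if its encoder is affine over $\mathbb F_2$.

### A. Performance Measures

**Definition 2.** Let $K_t$ be the length of the longest common prefix of $U$ and $\hat U$ when $T=t$. The *volume* of the code is $V=\ln 2\cdot\mathrm E K_T$, and its *loss* is $\mathcal L=C\,\mathrm ET-V$.

**Definition 3.** A code is *$\eta$-reliable* if both of the following hold.

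1. For each $t$, the output at time $t$ is a prefix of $U$ with probability at least $1-\eta$.
2. $\Pr[\hat U_i\ne w\mid U_i=w,\ \text{bit } i\text{ is not erased}]\le\eta$ for all $i$ and $w$.

Let $\mathcal L^*(n,\eta)$ be the infimum of the loss over $\eta$-reliable codes, and $\mathcal L^*_{\rm lin}(n,\eta)$ the infimum over those that are linear. The choice $\eta=1$ imposes no constraint.

The second condition is the maximal error criterion of [1] for one-bit messages. The volume in [1] also credits wrongly decoded messages, so our achievability bounds hold under that accounting too. Our converses concern Definition 2. Order matters: without it, uncoded transmission over an erasure channel would lose nothing.

## IV. Limits on Communication

### A. The Second-Order Loss

**Proposition 1 (main result).** Let Assumption 1 hold, and let $0<\eta_n\le1$ satisfy $\ln(1/\eta_n)=o(n^{1/3})$.

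(a) For every DMC with $C>0$ and $\rho>0$,
$$\limsup_{n\to\infty} n^{-2/3}\mathcal L^*(n,\eta_n)\le\tfrac32(C\rho)^{1/3}J .$$

(b) For every $q$-ary erasure channel,
$$\lim_{n\to\infty} n^{-2/3}\mathcal L^*(n,\eta_n)=\tfrac32(C\rho)^{1/3}J .$$

(c) For every BSC,
$$\lim_{n\to\infty} n^{-2/3}\mathcal L^*_{\rm lin}(n,\eta_n)=\tfrac32(C\rho)^{1/3}J,\qquad \liminf_{n\to\infty} n^{-2/3}\mathcal L^*(n,\eta_n)\ge\tfrac32(\underline C\rho)^{1/3}J .$$

For unrestricted codes on the BSC, the ratio $(\underline C/C)^{1/3}$ of the two bounds is about $0.67$, $0.93$, and $0.98$ at $\varepsilon=0.01$, $0.11$, and $0.25$. It tends to $1$ as $\varepsilon\to\frac12$.

Proposition 1 follows from Propositions 2 and 3 below and the optimization in Section V-A. We call a probability *negligible* if it is $O(n^{-j})$ for every $j$. Throughout, $S_t=\sum_{s\le t}\ln[W(Y_s|X_s)/Q(Y_s)]$.

### B. $\eta$-Reliable Communication with Tree Codes

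**Proposition 2.** Under the hypotheses of Proposition 1(a), let $d:(0,\infty)\to(0,\infty)$ be a step function with finitely many steps. There are $\eta_n$-reliable codes with
$$\limsup_{n\to\infty} n^{-2/3}\mathcal L\le\int_0^\infty\Big(d(x)R(x)+\frac{C\rho f(x)}{2d(x)^2}\Big)dx .\tag{3}$$
On the BSC they may be taken linear.

*Proof.*

*Code Design:* Let $N$ be the largest integer with $\Pr[T\ge N]\ge1/n$. Since $\mathrm ET^2=O(n^2)$, we have $N=O(n^{3/2})$ and $\mathrm E(T-N)^+=O(\sqrt n)$. Put
$$N_0=N-\lceil n^{3/5}\rceil,\quad \delta_s=d(s/n)\,n^{-1/3},\quad \kappa_s=\sum_{r\le \min(s,N_0)}(C-\delta_r),\quad k_s=\lfloor\kappa_s/\ln2\rfloor,$$
and $k=k_N$. For each $s$ and each string of $k_s$ bits, draw a letter independently from a capacity-achieving input law that attains $\rho$. On the BSC, use instead an independent, uniformly random affine function of the $k_s$ bits at each time. The analysis uses only pairwise independence of the letters at each time.

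*Encoding:* At time $s$, send the letter assigned to $U_1^{k_s}$.

*Decoding:* Let $\eta'=\eta_nn^{-4}$. Output the longest string whose posterior probability of being a prefix of $U$ is at least $1-\eta'$. For every codebook and every $t$, the output is wrong with probability at most $\eta'$.

*Performance Analysis:* Put $M_s=S_s-\kappa_s$, $\bar M_s=\max_{0\le r\le s}M_r$, and $\gamma=\ln(2Nn^{14}/\eta')=o(n^{1/3})$. Define the lag
$$\ell_t=\#\{1\le s\le t:\ \bar M_t<\bar M_{s-1}+\gamma\}.$$
Thus $t-\ell_t$ is the first $r$ with $M_r>\bar M_t-\gamma$, and it is nondecreasing in $t$. We claim that, with probability $1-O(n^{-5/2})$ over the codebook, data, and noise,
$$\text{the output is correct and } K_t\ge k_{t-\ell_t}\quad\text{for all }t\le N.\tag{4}$$

At time $t$, give each message $u$ the weight $2^{-k}W^t(Y^t|x^t(u))/Q^t(Y^t)$, which is proportional to its posterior probability.

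Fix $r<t$, and consider the messages that agree with $U$ in the first $k_r$ bits but not in the first $k_{r+1}$. The letters of each after time $r$ are independent of the transmitted codeword and the output. Their total weight therefore has conditional mean at most $2^{-k_r}e^{S_r}\le2e^{M_r}$. It exceeds $2n^7e^{M_r}$ with probability at most $n^{-7}$.

For $r\le t$, the messages that agree with $U$ in the first $k_r$ bits have total weight
$$2^{-k_r}e^{S_r}\,\frac{P(Y_{r+1}^t\mid U_1^{k_r},\text{codebook})}{Q^{t-r}(Y_{r+1}^t)} .$$
The reciprocal of the fraction has mean at most one. So this weight is below $n^{-7}e^{M_r}$ with probability at most $n^{-7}$.

Exclude these $O(N^2)$ events and all decoding errors. If $s=t-\ell_t\ge1$, then $\bar M_t\ge\bar M_{s-1}+\gamma$, and $\bar M_t$ is attained at a time $r\ge s$. The posterior odds of $U_1^{k_s}$ are then at least $e^\gamma/(2Nn^{14})=1/\eta'$. This proves (4).

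We next bound the lag. The increments of $M$ are independent and bounded, with variance $\rho$. Suppose their means are at least $\delta$, where $\delta$ has order $n^{-1/3}$. With $\lambda=\delta/\rho$ and $n$ large, $\mathrm Ee^{-\lambda(M_s-M_{s-1})}\le e^{-\delta^2/(3\rho)}$. The maximal inequality for nonnegative supermartingales gives
$$\Pr[\ell_t\ge j]\le\Pr[M_t-M_{t-i}<\gamma\text{ for some }i\ge j]\le2e^{-j\delta^2/(3\rho)}.\tag{5}$$
In particular, $\mathrm E\ell_t=O(n^{2/3})$ uniformly in $t$.

Suppose now that all the means equal $\delta$. The index $s$ is counted in $\ell_t$ exactly when the walk started at time $s-1$ has not risen by $\bar M_{s-1}-M_{s-1}+\gamma$ by time $t$. The gap $\bar M_{s-1}-M_{s-1}$ is independent of that walk. It is stochastically at most the all-time maximum $Z$ of a walk whose steps are distributed as $-M_1$, and Kingman's bound [13] states that $\mathrm EZ\le\rho/(2\delta)$. Summing over $s$ bounds $\mathrm E\ell_t$ by the mean time to rise by an independent amount $Z+\gamma$. By Wald's identity,
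$$\mathrm E\ell_t\le\frac{\rho/(2\delta)+\gamma+O(1)}{\delta}=(1+o(1))\frac{\rho}{2\delta^2}.\tag{6}$$

For the actual walk, take $t=\lceil nx\rceil$, where $R(x)>0$ and $x$ is not a jump of $d$. Then $t\le N_0$ for large $n$. Couple $M$ to a walk of constant drift $\delta_t$ that shares its last $\lceil n^{3/4}\rceil$ increments. By (5), the two lags agree outside an event of negligible probability. Hence (6) holds with $\delta=\delta_t$. The uniform bound and Fatou's lemma give
$$\limsup_n n^{-2/3}\,\mathrm E\ell_{\min(T,N)}\le\int \frac{\rho f}{2d^2}.$$
Also $k_{t-\ell}\ln2\ge\kappa_t-C\ell-\ln2$, and
$$\mathrm E\kappa_{\min(T,N)}\ge C\,\mathrm ET-\sum_s\delta_s\Pr[T\ge s]-O(n^{3/5}).$$
The sum is $(1+o(1))n^{2/3}\int d(x)R(x)\,dx$. With (4), this proves (3) on average over codebooks.

It remains to choose one codebook. For $r\le N_0$, the mean of $M_N-M_r$ is at least $Cn^{3/5}+(N_0-r)\min_s\delta_s$. Hoeffding's inequality shows that $\ell_N>N-N_0$ has negligible probability, so (4) gives $\Pr[K_N<k]=O(n^{-5/2})$. Codebooks for which $\Pr[K_N<k]>\frac14$ thus contribute $O(Nn^{-5/2})=o(1)$ to the mean volume, and some other codebook satisfies (3). For that codebook, each conditioning event in Definition 3 has probability at least $\frac14\Pr[T\ge N]\ge1/(4n)$. The conditional error probability is at most $4n\eta'\le\eta_n$. ∎

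### C. Converse Arguments

We treat three cases together.

- **(E)** Any code on an erasure channel, with $c=C$.
- **(L)** Any linear code on a BSC, with $c=C$.
- **(B)** Any code on a BSC, with $c=\underline C$.

**Proposition 3.** Under Assumption 1, in each of these cases, every sequence of codes satisfies $\liminf_n n^{-2/3}\mathcal L\ge\frac32(c\rho)^{1/3}J$. No reliability constraint is needed.

We may let the encoder send a fixed letter after time $N$, append unused data bits, and make the decoder guess every bit. None of this decreases $K_t$ or destroys linearity. Define
$$L_t=Ct-\ln2\cdot\mathrm EK_t,\qquad I_t=I(U;Y^t),\qquad D_t=Ct-I_t,\qquad \Lambda_t=\frac{dI_t}{dC}.$$
The derivative varies $p$ with the encoder fixed, and $\Lambda_t\ge0$. By (2), $D_t=D(P_{Y^t}\|Q^t)$, which is nonnegative and nondecreasing in $t$. All implied constants below are independent of the code. The proposition is proved first, and its lemmas follow.

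*Proof.* Fix $x>0$ and $\zeta\in(0,1)$. Lemma 3 shows that for $t\le xn$,
$$L_t\ge(1-\zeta)(D_t+c\Lambda_t)-O(n^{3/5}\ln^2n).\tag{7}$$
Lemma 4 shows that if $\delta$ is a fixed positive multiple of $n^{-1/3}$ and $0\le t_0\le t_1\le xn$, then
$$\sum_{t_0\le t<t_1}\Lambda_t+(1+O(\delta))\frac{\rho}{\delta^3}(D_{t_1}-D_{t_0})\ge\frac{3\rho}{2\delta^2}(t_1-t_0)-O(n^{19/12}).\tag{8}$$

For $t>xn$ a cruder bound suffices. Counting decoder outputs gives $\Pr[K_t\ge m]\le|\mathcal Y|^t2^{-m}$, so $H(K_t)=O(\ln(t+2))$. Since $H(U|Y^t)\le H(K_t)+(k-\mathrm EK_t)\ln2$, we get $L_t\ge D_t-O(\ln(t+2))$. Averaging over $T$ gives
$$\mathcal L\ge(1-\zeta)\Big[\sum_{t\ge0}R(t/n)(D_{t+1}-D_t)+c\sum_{t\le xn}\Pr[T=t]\,\Lambda_t\Big]-o(n^{2/3}).$$
Every summand is nonnegative.

Partition $[0,x]$ into finitely many intervals. Consider one, $[x_0,x_1]$, on which $f_0=\inf f$ and $R_0=R(x_1)$ are positive. Put $t_0=\lceil nx_0\rceil+1$ and $t_1=\lfloor nx_1\rfloor$. The indices $t_0\le t<t_1$ contribute to the bracket at least
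$$R_0(D_{t_1}-D_{t_0})+\frac{cf_0}{n}\sum_{t_0\le t<t_1}\Lambda_t .$$
By (8) with $\delta^3=c\rho f_0/(nR_0)$, this is at least
$$(1-o(1))\,\tfrac32(c\rho f_0)^{1/3}R_0^{2/3}(x_1-x_0)\,n^{2/3}.$$
Sum over the intervals and let $n\to\infty$. Then refine the partition, using Fatou's lemma and the almost everywhere continuity of $f$. Finally let $x\to\infty$ and $\zeta\to0$. ∎

Write $Y_{\sim s}$ for $Y^t$ with coordinate $s$ deleted. Case (E) of the first lemma is known; see [14, Lemma 1] for the binary version. Case (L) uses the Efron–Stein inequality on an extrinsic estimate, an idea from Reeves and Pfister [15].

**Lemma 1.** Let $I$ be the mutual information across $t$ channel uses. The input law is arbitrary in cases (E) and (B), and uniform on a coset of a linear code in case (L). Then $c\,dI/dC\le I$.

*Proof.* Let $i(P)$ be the single-letter mutual information, and $g(P)=di(P)/dC$. Give each channel use its own parameter. In $I=I(X^t;Y_{\sim s})+I(X_s;Y_s|Y_{\sim s})$, only the second term depends on the parameter of use $s$. Hence
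$$\frac{dI}{dC}=\sum_s\mathrm E\,g(P_{X_s|Y_{\sim s}}).\tag{9}$$
Since $H(Y_s|Y_{\sim s})\le H(Y_s|Y^{s-1})$, we also have $\sum_s\mathrm E\,i(P_{X_s|Y_{\sim s}})\le I$. In cases (E) and (B) it therefore suffices to show $cg\le i$. In case (E), $i(P)=pH(P)$ and equality holds.

For the BSC, take inputs $\pm1$ with mean $\mu$. Then $dC/d\tau=a$, and
$$i=\sum_{j\ge1}\frac{\tau^{2j}(1-\mu^{2j})}{2j(2j-1)},\qquad g=1-\frac{\mu\operatorname{artanh}(\tau\mu)}{a}.\tag{10}$$
For $|\mu|<1$, the ratio $\tau\,\partial_\tau i/i$ is the mean of $2j$ under weights proportional to the summands. Since $(1-\mu^{2j})/j$ decreases in $j$, this is at most the mean under the weights $\tau^{2j}/(2j-1)$, which is $1+\tau/((1-\tau^2)a)$. Dividing by $\tau a$ gives $g\le i/\underline C$. For $|\mu|=1$ both sides vanish. This proves case (B).

For case (L), put $\mu_s=\mathrm E[X_s|Y_{\sim s}]$ and $h_s=\mathrm E\mu_s^2$. By linearity, the law of $X_s\mu_s$ is the same for every transmitted codeword. Its mean is $h_s$ and its variance is $h_s(1-h_s)$.

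For $j\ne s$, condition on all outputs except those at $s$ and $j$. Let $\chi$ be the conditional covariance of $X_s$ and $X_j$, and $\nu$ the conditional mean of $X_j$. The output $Y_j=y$ has probability $(1+\tau y\nu)/2$, and it shifts the mean of $X_s$ by $\tau y\chi/(1+\tau y\nu)$. Two facts follow:

- The two possible values of $\mu_s$ differ by $2\tau|\chi|/(1-\tau^2\nu^2)$.
- The conditional variance of $\mu_s$ is $\tau^2\chi^2/(1-\tau^2\nu^2)$. Its derivative in the parameter $\tau^2$ of use $j$ is $\chi^2/(1-\tau^2\nu^2)^2$.

Apply the Efron–Stein inequality to the noise variables, each of variance $(1-\tau^2)/4$. It gives
$$h_s(1-h_s)\le\tau^2(1-\tau^2)\frac{dh_s}{d(\tau^2)} .$$
So the odds $h_s/(1-h_s)$, divided by $\tau^2/(1-\tau^2)=\sinh^2a$, are nondecreasing in $a$. Put $\omega_h(r)=rh/(1-h+rh)$, which is nondecreasing in $r>0$. For the noisier channel with parameter $\alpha\in(0,a]$ we obtain
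$$h_s(\alpha)\le\omega_{h_s(a)}\big(\sinh^2\alpha/\sinh^2a\big).\tag{11}$$

By (10), $1-g=a^{-1}\int_0^a\omega_{\mu^2}(\operatorname{sech}^2v)\,dv$. This is convex in $\mu^2$ and at most $\mu^2$. Let $C(\alpha)$ be the capacity at parameter $\alpha$. Integrating (9) and using (11) gives the first of the following bounds, and Jensen's inequality gives the second:
$$t-\frac IC\le\sum_s\int_0^a\omega_{h_s(a)}\Big(\frac{\sinh^2\alpha}{\sinh^2a}\Big)\frac{dC(\alpha)}{C},\qquad t-\frac{dI}{dC}\ge\sum_s\int_0^a\omega_{h_s(a)}(\operatorname{sech}^2v)\frac{dv}a .$$
It suffices to show that the argument of $\omega$ in the first integral is stochastically smaller than that in the second. That is, we need
$$C(\alpha(v))\ge(1-v/a)\,C\quad\text{for }0\le v<a,\qquad\text{where }\sinh\alpha(v)=\frac{\sinh a}{\cosh v}.\tag{12}$$
We have $C'(\alpha)=\alpha\operatorname{sech}^2\alpha$, $C(\alpha)\ge\frac12\tanh^2\alpha$, and $\cosh\alpha\ge\alpha$. Moreover
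$$\sinh\alpha(v)=\sinh(a-v)+\cosh(a-v)\tanh v\ge e^{a-v}\tanh v\ge2(a-v)\tanh v .$$
Since $d\alpha/dv=-\tanh v\tanh\alpha$, it follows that
$$-\frac{d}{dv}\ln C(\alpha(v))\le\frac{2\alpha\tanh v}{\sinh\alpha\cosh\alpha}\le\frac1{a-v}.$$
Integration proves (12). ∎

Two standard facts will be used. For $X$ in a finite set $\mathcal X$ and any observation $\Omega$,
$$\Pr[-\ln P(X|\Omega)>y]\le|\mathcal X|e^{-y}.\tag{13}$$
Also, by Burkholder's inequality, a sum of $t$ martingale differences with bounded $L^{16}$ norms has $L^{16}$ norm $O(\sqrt t)$. Concentration of the following kind is used for block codes in [16].

**Lemma 2.** Let $G_t^m=\ln[P(Y^t|U)/P(Y^t|U_1^m)]$ and $\bar G_t^m=\mathrm E[G_t^m|U]$. As a function of $(U,\xi_1,\dots,\xi_t)$, $G_t^m$ is nondecreasing in each $\xi_s$. Moreover $\|G_t^m-\bar G_t^m\|_{16}=O(\sqrt t)$.

*Proof.* The quantity $e^{-G_t^m}$ is the average of $\prod_sW(Y_s|x_s(u))/W(Y_s|X_s)$ over messages $u$ with prefix $U_1^m$. A factor equals one if $x_s(u)=X_s$. Otherwise, raising $\xi_s$ changes it from $1$ to $0$ on the erasure channel, and from $e^\Delta$ to $e^{-\Delta}$ on the BSC. This proves monotonicity.

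The resulting increase in $G_t^m$ is at most $2\Delta$ on the BSC. On the erasure channel it equals $-\ln P(X_s|U_1^m,Y_{\sim s})$, which has bounded $L^{16}$ norm by (13). Reveal $\xi_1,\dots,\xi_t$ in turn, given $U$. Each martingale difference is bounded by a conditional expectation of the corresponding increase, so Burkholder's inequality applies. ∎

**Lemma 3.** For fixed $x$ and $\zeta$, inequality (7) holds uniformly for $t\le xn$.

*Proof.* We abbreviate $Y=Y^t$ and $G^m=G_t^m$.

*Step 1: A degraded output.* Choose a fixed $p'<p$, with capacity $C_0$, and put $\beta=(1+\zeta)(C-C_0)/c$. If $p'$ is close enough to $p$, the following both hold.

(i) Every input law covered by Lemma 1 satisfies $I_p-I_{p'}\le\beta I_p$. This follows by integrating Lemma 1, because $c$ is continuous in $p$.

(ii) Every single-letter law satisfies $i_p-i_{p'}\ge(1-\zeta)(C-C_0)g_p$. On the erasure channel, $g$ does not depend on $p$. On the BSC, (10) shows that $g/(1-\mu^2)$ extends to a positive continuous function on $\{0<\tau<1,\ |\mu|\le1\}$.

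Degrade $Y$ letter by letter to an output $Y'$ of the channel with parameter $p'$. By (ii) and (9),
$$\mathcal E:=\sum_sI(X_s;Y_s|Y'_s,Y_{\sim s})\ge(1-\zeta)(C-C_0)\Lambda_t.\tag{14}$$

*Step 2: Perturbing the decoder's input.* Let $\theta=n^{-3/5}$, and let $\sigma_s$ be i.i.d. Bernoulli($\theta$), independent of everything else. Put $Y''_s=Y'_s$ if $\sigma_s=1$, and $Y''_s=Y_s$ otherwise. Let $\bar k=\lceil(Ct+n^{3/5})/\ln2\rceil$; we may assume $k\ge\bar k$. Let $K$ be the length of the correct prefix when the decoder is given $Y''$, capped at $\bar k$.

Changing the output law to $Q^t$ gives $\Pr[K_t\ge\bar k]\le\Pr[S_t>y]+e^y2^{-\bar k}$ for every $y$. At $y=Ct+n^{3/5}/2$ this is negligible. Together with $\Pr[K_t\ge m]\le|\mathcal Y|^t2^{-m}$, it gives $\mathrm E(K_t-\bar k)^+=O(1)$.

The channel to $Y''$ has parameter $p-\theta(p-p')$. Its log-likelihood ratio against the original channel is a sum of $t$ independent terms of size $O(\theta)$ and mean $O(\theta^2)$. Since $n\theta^2=n^{-1/5}$, the likelihood ratio exceeds $1+\zeta$ with negligible probability. Applying this to the nonnegative variable $\bar k-K$ yields
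$$Ct-\ln2\cdot\mathrm EK\le\ln2\cdot\mathrm E[\bar k-K]\le(1+\zeta)L_t+O(n^{3/5}).\tag{15}$$

*Step 3: Revealing the decoded prefix.* Let $\Omega=(\sigma,Y',Y'')$, and expand $I(U;Y|\Omega)$ by the chain rule. Term $s$ vanishes when $\sigma_s=0$. When $\sigma_s=1$, the pair $(\Omega,Y^{s-1})$ is a function of $(\sigma,Y',Y_{\sim s})$, so the term is at least $H(Y_s|Y'_s,Y_{\sim s})-H(Y_s|X_s,Y'_s)$. Therefore
$$\theta\mathcal E\le I(U;Y|\Omega)\le\ln(\bar k+1)+I(U;Y|\Omega,K).$$

For $0\le m\le\bar k$, define the random divergences
$$\phi_{s,m}=D\big(P_{Y_s|X_s,Y'_s}\,\big\|\,P_{Y_s|U_1^m,Y',Y^{s-1}}\big).$$
Expand $I(U;Y|\Omega,K)$ in the same way. Since $K$ is a function of $(U,\Omega)$, on $\{\sigma_s=1\}$ the law of $Y_s$ given $(U,\Omega,K,Y^{s-1})$ is $P_{Y_s|X_s,Y_s'}$. Since $U_1^K$ is a function of $(\Omega,K)$, the second argument of $\phi_{s,K}$ is determined by $(\Omega,K,Y^{s-1})$. Mutual information is at most the mean divergence to any such reference law. Hence
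$$\mathcal E\le\theta^{-1}\ln(\bar k+1)+\sum_s\mathrm E[\phi_{s,K}\mid\sigma_s=1].\tag{16}$$

*Step 4: Removing the conditioning.* The reference law in $\phi_{s,m}$ is a mixture in which the true law has weight $\pi_{s,m}=P(X_s|U_1^m,Y',Y^{s-1})$. Thus $\phi_{s,m}\le-\ln\pi_{s,m}$. By (13), $\phi^*=\max_{s,m}\phi_{s,m}$ has mean $O(\ln n)$.

Condition on $(U,Y,Y')$. The $\phi_{s,m}$ become constants, and the $\sigma_s$ remain i.i.d. The Donsker–Varadhan inequality, with $e^y\le1+y+y^2$ on $[0,1]$, gives
$$\mathrm E[\phi_{s,K}\mid\sigma_s=1]\le(1+\zeta)\mathrm E\phi_{s,K}+\frac{\phi^*}{\zeta}D(P_{K|\sigma_s=1}\|P_K).$$
Under the same conditioning, independence gives
$$\theta\sum_sD(P_{K|\sigma_s=1}\|P_K)\le\sum_sI(K;\sigma_s)\le\ln(\bar k+1).$$
Averaging and substituting in (16), we get
$$\mathcal E\le(1+\zeta)\,\mathrm E\sum_s\phi_{s,K}+O(n^{3/5}\ln^2n).\tag{17}$$

*Step 5: Concentration.* Define $G'^m$ and $\bar G'^m$ as in Lemma 2 for the output $Y'$. Let $l_{s,m}$ be the log-likelihood ratio of the two laws in $\phi_{s,m}$, evaluated at $Y_s$. Bayes' rule gives $\sum_sl_{s,m}=G^m-G'^m$.

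The variables $l_{s,m}-\phi_{s,m}$ are martingale differences for the filtration generated by $(U,Y',Y^s)$. Their $L^{16}$ norms are bounded, because $l_{s,m}\le-\ln\pi_{s,m}$ and $\mathrm Ee^{-l_{s,m}}\le1$. The maximum of $\bar k+1$ variables with $L^{16}$ norm $O(\sqrt n)$ has mean $O(n^{9/16})$. With Lemma 2, this gives
$$\mathrm E\sum_s\phi_{s,K}=\mathrm E[\bar G^K-\bar G'^K]+O(n^{9/16}),\qquad \mathrm E\bar G^K=\mathrm EG^K+O(n^{9/16}).\tag{18}$$

We claim that
$$\mathrm E[\bar G^K-\bar G'^K]\le\beta\,\mathrm E\bar G^K+O(\ln n).\tag{19}$$
In case (L), symmetry shows that $\bar G^m$ and $\bar G'^m$ are constants. They equal $I_p$ and $I_{p'}$ for the coset obtained by fixing $m$ bits, so (i) applies.

In the other cases, put $\Xi=(K,U_1^K)$. Averaging the divergence $\bar G^K$ over $U$ given $\Xi$ gives
$$\mathrm E\bar G^K=\mathrm E\,I_p(P_{X^t|\Xi})+\mathrm E\Big[D\big(P_{X^t|\Xi}W^t\,\big\|\,P_{X^t|U_1^m}W^t\big)\Big|_{m=K}\Big].$$
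The last divergence lies between $0$ and $-\ln\Pr[K=m|U_1^m]$. At $m=K$, the reciprocal of this probability has mean at most $\bar k+1$. By Jensen's inequality the last term is therefore at most $\ln(\bar k+1)$. The same holds for $p'$, and (i) gives (19).

*Step 6: Conclusion.* We have $G^m=G^0-m\ln2-\ln P(U_1^m|Y)$. The decoder's guess from $Y''$ is conditionally independent of $U$ given $Y$, so
$$\mathrm E\big[\mathbf 1\{K=m\}/P(U_1^m|Y)\big]\le1$$
for each $m$. Jensen's inequality now gives
$$\mathrm EG^K\le I_t-\ln2\cdot\mathrm EK+\ln(\bar k+1).$$
Combining this with (14), (15), and (17)–(19),
$$\frac{1-\zeta}{(1+\zeta)^2}\,c\Lambda_t+D_t\le(1+\zeta)L_t+O(n^{3/5}\ln^2n).$$
Since $\zeta$ is arbitrary, (7) follows. ∎

For the last two lemmas, extend $(\xi_s)$ to an i.i.d. sequence indexed by all integers. Define the stationary queue
$$Z_t=\max_{j\ge0}\sum_{s=t-j+1}^t(-b_s-\delta),\qquad\text{so that}\quad Z_{t+1}=(Z_t-\delta-b_{t+1})^+ .$$
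Let $A_t=\min\{j\ge0:Z_{t-j}=0\}$ be the age of its current busy period, and put
$$B_t=-\sum_{s=t-A_t+1}^tb_s=Z_t+\delta A_t,\qquad F_t=Z_tB_t\ge0 .$$
These variables depend only on the noise, and not on the code.

**Lemma 4.** Inequality (8) holds under the conditions stated there.

*Proof.*

*Step 1: Moments of the queue.* Let $Z_t^*$ be the queue with $\delta/2$ in place of $\delta$. Then $Z_t+\delta A_t/2\le Z_t^*$, so $Z_t\le B_t\le2Z_t^*$. Hoeffding's lemma and the maximal inequality give $\Pr[Z_t^*\ge y]\le e^{-4\delta y/\Delta^2}$. Hence $\|B_t\|_j=O(1/\delta)$ for each fixed $j$.

Abbreviate $z=Z_t-\delta$, $B=B_t$, and $b=b_{t+1}$. Put $v=Z_{t+1}-(z-b)$. This variable is nonnegative and bounded, and it vanishes unless $Z_{t+1}=0$. By stationarity, $\mathrm Ev=\delta$. Since $B_{t+1}=B-b$ when $Z_{t+1}>0$,
$$F_{t+1}=(z-b)(B-b)+r_{t+1},\qquad r_{t+1}=v(B-b).\tag{20}$$

Stationarity of $A_t$ gives $\mathrm E[(A_t+1)\mathbf 1\{Z_{t+1}=0\}]=1$. On $\{Z_{t+1}=0\}$ we have $Z_t=O(1)$, so $|B-b|\le O(1)+\delta A_t$. Hence $\|r_{t+1}\|_1=O(\delta)$. Interpolating with $\|r_{t+1}\|_2=O(1/\delta)$ gives $\|r_{t+1}\|_{16/15}=O(\delta^{3/4})$.

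Take expectations in (20) and in the identities
$$Z_{t+1}^2=(z-b)^2-v^2,\qquad Z_{t+1}^2B_{t+1}=\big((z-b)^2-v^2\big)(B-b).$$
Stationarity gives, respectively,
$$\delta\,\mathrm EB_t=\rho+O(\delta),\qquad 2\delta\,\mathrm EZ_t=\rho+O(\delta),\qquad 2\delta\,\mathrm EF_t=\rho(\mathrm EB_t+2\mathrm EZ_t)+O(1).$$
Using (20) once more, we obtain
$$\mathrm EF_t=(1+O(\delta))\frac{\rho^2}{\delta^2},\qquad \mathrm E[b_{t+1}F_{t+1}]=-\rho(\mathrm EZ_t+\mathrm EB_t)+O(1)=-\frac{3\rho^2}{2\delta}+O(1).\tag{21}$$

*Step 2: The derivative as a covariance.* Let $G_t=G_t^0$, so that $I_t=\mathrm EG_t$. When differentiating in $p$, we may hold the function $G_t$ fixed. Indeed, the true posterior maximizes the expected log-posterior, so varying it has no first-order effect. By (2), $\rho\Lambda_t=\operatorname{Cov}(G_t,S_t)$. Lemmas 2 and 5, applied for each value of $U$, give
$$-\operatorname{Cov}(G_t,B_t)\le\rho\Lambda_t.\tag{22}$$

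*Step 3: Wasted information is almost increasing.* Put $w_t=S_t-G_t=\ln[P(Y^t)/Q^t(Y^t)]$, so that $\mathrm Ew_t=D_t$. Let $\bar w_t=\max_{0\le s\le t}w_s$. For $s\le t$ we have $\mathrm Ee^{w_s-w_t}\le1$. Thus $\Pr[\bar w_t-w_t>y]\le te^{-y}$ for $y\ge0$, and $\|\bar w_t-w_t\|_{16}=O(\ln n)$.

Put $\tilde G_t=S_t-\bar w_t$. By Lemma 2, $\tilde G_t$ is within $O(\sqrt n)$ in $L^{16}$ of a function of $U$, and $U$ is independent of the queue. Hölder's inequality and (22) give
$$\operatorname{Cov}(\tilde G_t,F_t)=O(n^{7/6}),\qquad \operatorname{Cov}(\tilde G_t,r_{t+1})=O(n^{1/4}),\qquad -\operatorname{Cov}(\tilde G_t,B_t)\le\rho\Lambda_t+O(\delta^{-1}\ln n).$$

*Step 4: Telescoping.* By (20), $F_{t+1}-F_t-r_{t+1}$ has conditional mean $\rho-\delta B_t$ given $U$ and the noise up to time $t$. Therefore
$$\begin{aligned}\operatorname{Cov}(\tilde G_{t+1},F_{t+1})-\operatorname{Cov}(\tilde G_t,F_t)={}&-\delta\operatorname{Cov}(\tilde G_t,B_t)+\operatorname{Cov}(\tilde G_t,r_{t+1})\\&+\mathrm E[b_{t+1}F_{t+1}]-\operatorname{Cov}(\bar w_{t+1}-\bar w_t,F_{t+1}).\end{aligned}$$
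Both arguments of the last covariance are nonnegative. The right side is thus at most
$$\delta\rho\Lambda_t-\frac{3\rho^2}{2\delta}+\mathrm EF_0\cdot\mathrm E[\bar w_{t+1}-\bar w_t]+O(n^{1/4}).$$
Sum over $t_0\le t<t_1$, and use (21) and $\mathrm E\bar w_t=D_t+O(\ln n)$. The total error is $O(n^{5/4})$. Dividing by $\delta\rho$ gives (8). ∎

**Lemma 5.** If $\Phi$ is a nondecreasing function of $(\xi_1,\dots,\xi_t)$, then $\operatorname{Cov}(\Phi,S_t)\ge-\operatorname{Cov}(\Phi,B_t)$.

*Proof.* We first adapt Efron's theorem [12] to a barrier. Call a binary word *admissible* if, for each $j$, its first $j$ letters sum to at least a prescribed number $c_j$. Let $a_m(i)$ count the admissible words of length $m$ and weight $i$. Then
$$a_m(i)=\mathbf 1\{i\ge c_m\}\big(a_{m-1}(i)+a_{m-1}(i-1)\big).$$
Convolution with $(1,1)$ and truncation preserve log-concavity with interval support, so every $a_m$ has this property.

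We claim that uniform admissible words of weights $i$ and $i+1$, when both exist, can be coupled in coordinatewise order. At weight $i$, the last letter is $1$ with probability $a_{m-1}(i-1)/(a_{m-1}(i-1)+a_{m-1}(i))$. By log-concavity this is nondecreasing in $i$, so the last letters can be coupled in order. The remaining weights are then equal or differ by one in the same direction. Induction on $m$ proves the claim.

Now condition an i.i.d. Bernoulli($p$) word on admissibility. Its weight has monotone likelihood ratio in $p$, and given its weight the word is uniform. The conditioned word is therefore stochastically increasing in $p$. Letting $m\to\infty$ extends this to functions of finitely many letters of an infinite word, whenever admissibility has positive probability.

The event $\{Z_s=0\}$ has positive probability and is an admissibility condition on $(\xi_s,\xi_{s-1},\dots)$. Specifying the current busy period means specifying $A_t=j$ and the last $j$ noise letters. Given these, the earlier letters are conditioned only on $Z_{t-j}=0$.

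For $\vartheta\ge0$, tilt each letter by $e^{\vartheta b_s-\psi(\vartheta)}$, where $\psi(\vartheta)=\ln\mathrm Ee^{\vartheta b_s}$. Keep the functions $b_s,Z_t,A_t,B_t$ unchanged. The tilt multiplies the law of the current busy period by a density proportional to $e^{-\vartheta B_t-\psi(\vartheta)A_t}$, because the tilted probability of $\{Z_{t-j}=0\}$ does not depend on $j$. Given the busy period, the tilt can only increase the mean of $\Phi$. Hence
$$\mathrm E_\vartheta\Phi\ge\frac{\mathrm E[\Phi\,e^{-\vartheta B_t-\psi(\vartheta)A_t}]}{\mathrm E[e^{-\vartheta B_t-\psi(\vartheta)A_t}]},$$
with equality at $\vartheta=0$. The exponents are nonpositive, $A_t$ and $B_t$ are integrable, and $\psi'(0)=0$. Taking right derivatives at zero proves the lemma. ∎

## V. Optimizing the Communication Scheme

### A. The Backoff Profile

Where $f$ and $R$ are positive, the integrand of (3) is minimized by
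$$d(x)=\big(C\rho\,f(x)/R(x)\big)^{1/3}.$$
So the rate should fall short of capacity in proportion to the cube root of the hazard rate. At every $x$, the infimum of the integrand is $\frac32(C\rho f)^{1/3}R^{2/3}$.

*Proof of Proposition 1.* Let $d_j(x)$ be a measurable minimizer of the integrand over $[1/j,j]$. As $j$ increases, the minimized integrands decrease to the infimum, and the first of them is integrable. Their integrals therefore tend to $\frac32(C\rho)^{1/3}J$. Each $d_j$ is an almost everywhere limit of step functions with finitely many steps and values in $[1/j,j]$. By dominated convergence, the infimum of (3) over step functions is $\frac32(C\rho)^{1/3}J$. Proposition 2 now gives all the upper bounds, and Proposition 3 gives all the lower bounds. ∎

### B. Geometric Death Distribution

Let $\Theta$ be exponential with mean one. Then $\Pr[T>t]=e^{-t/n}$ and $J=1$. For fixed $0<\eta<\frac12$, let $z_\eta$ be the upper $\eta$-quantile of the standard normal law. Strassen's expansion (see [17]) states that
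$$\ln M^*(\nu,\eta)=C\nu-z_\eta\sqrt{\rho\nu}+O(\ln\nu).$$

If the zero-error capacity is zero, as assumed in [1], then for all small $\eta$ we have $\ln M^*(\nu,\eta)<C\nu$ for every $\nu\ge1$. The expansion at $\eta=\frac14$ covers large $\nu$, and $M^*=1$ for the remaining $\nu$ once $\eta$ is small.

**Proposition 4.** Fix $0<\eta<\frac12$ such that $\ln M^*(\nu,\eta)<C\nu$ for all $\nu\ge1$. Under geometric death, the supremum of (1) over all sequences of blocklengths is
$$C\,\mathrm ET-(1+o(1))\,z_\eta^{2/3}\cdot\tfrac32(C\rho)^{1/3}n^{2/3}.$$

*Proof.* With $e_i=n_1+\dots+n_i$, expression (1) equals
$$\sum_i\big(e^{-e_{i-1}/n}-e^{-e_i/n}\big)\frac{\ln M^*(n_i,\eta)}{e^{n_i/n}-1}.$$
Its supremum is therefore $\sup_\nu\ln M^*(\nu,\eta)/(e^{\nu/n}-1)$, approached by equal blocks. Taking $\nu$ of order $n^{2/3}$ gives $Cn-O(n^{2/3})$. By the hypothesis on $M^*$, any choice that does as well has $\nu\to\infty$ and $\nu/n\to0$. Its shortfall from $Cn$ is then
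$$(1+o(1))\big(nz_\eta\sqrt{\rho/\nu}+C\nu/2\big).$$
Minimize over $\nu$ and use $\mathrm ET=n+O(1)$. ∎

Tree codes thus remove the factor $z_\eta^{2/3}$, which is about $2.12$ at $\eta=10^{-3}$ and is unbounded as $\eta\to0$. The comparison uses the true supremum of (1). The greedy blocklength in [1] maximizes only the first term of (1) and does not attain that supremum for large $n$.

### C. Nonlinear Codes on the BSC

Linearity cannot be dropped from case (L) of Proposition 3. The construction uses superposition coding [18] to put most of the dispersion into a layer that carries little data.

**Proposition 5.** Under Assumption 1, for every $\zeta>0$ there is $\varepsilon_0>0$ such that every BSC with $\varepsilon<\varepsilon_0$ satisfies
$$\limsup_{n\to\infty} n^{-2/3}\mathcal L^*(n,1)\le\zeta(C\rho)^{1/3}.$$

*Proof.* Fix a small $\alpha>0$, then a small $\varepsilon$, then a large integer $m$. In each group of $m$ uses, send $X^{(1)}\oplus X^{(2)}$. Here $X^{(1)}$ is uniform on $\{0,1\}^m$, and $X^{(2)}$ is uniform on the words of weight $\lfloor\alpha m\rfloor$. Let $E$ be the noise word and $E'=X^{(2)}\oplus E$.

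Layer 1 is the additive channel with noise $E'$. Layer 2 is the channel from $X^{(2)}$ to $E'$. Their information densities are
$$m\ln2+\ln P_{E'}(E')\qquad\text{and}\qquad\ln P_E(E)-\ln P_{E'}(E'),$$
which sum to that of $m$ uses of the BSC. Let $C_i$ and $\rho_i$ be their means and variances per channel use. Then $C_1+C_2=C$, both rates are positive, and $C_2\le h_2(\alpha)$, where $h_2$ is the binary entropy.

The word $E'$ is uniform given its weight $\omega$, so $\ln P_{E'}(E')=\ln P(\omega)-\ln\binom m\omega$. The first term has variance $O(\ln^2m)$ by (13). The weight has variance $m\varepsilon(1-\varepsilon)$. Outside an event of exponentially small probability it lies in $[\alpha m/2,(1-\alpha/2)m]$, where $\ln\binom m\omega$ has Lipschitz constant at most $\ln(2/\alpha)$. Hence $\rho_1\le\varepsilon\ln^2(2/\alpha)$ for large $m$. Since $\rho\sim\varepsilon\ln^2(1/\varepsilon)$, for small $\varepsilon$ we get
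$$\rho_1\le\alpha\rho,\qquad\rho_2\le(\sqrt\rho+\sqrt{\rho_1})^2\le4\rho .$$

Use independent random tree codes from Section IV-B on the two layers, at rates $C_i-\delta$ per use, with $\delta$ a fixed multiple of $n^{-1/3}$. The proofs of (4) and (5) apply to any input law, with $Q$ its output law, and with any upper bound on the variance in place of $\rho$. Averaged over the second codebook, layer 1 is memoryless. Decode it, subtract the letters so determined, and decode layer 2 from the result.

Let $\ell$ and $\ell'$ be the overall lags of the two layers at time $t$, in channel uses. On the event (4) for both layers, $\ell'>2j$ requires either that $\ell>j$ or that layer 2 alone has lag above $j$ at time $t-j$. Up to rounding times to multiples of $m$, (5) therefore gives
$$\Pr[\ell>j]\le2e^{-j\delta^2/(3\alpha\rho)},\qquad\Pr[\ell'>2j]\le4e^{-j\delta^2/(12\rho)}.$$

Put $u=\alpha^{-1/2}\rho/\delta^2$. Stamp each bit of layer 1 with the time it enters the encoder, and each bit of layer 2 with that time plus $u$. Assign the data bits in order of stamps. At time $t$, all bits stamped at most $t-\ell-(\ell'-u)^+$ are decoded. Thus, for $t\le N$ and on average over codebooks,
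$$L_t\le2\delta t+C_2u+C\,\mathrm E\ell+C\,\mathrm E(\ell'-u)^++O(n^{3/5})\le2\delta t+\frac{\beta_\alpha\rho}{\delta^2}+O(n^{3/5}).$$
Here $\beta_\alpha$ is an absolute constant times $h_2(\alpha)\alpha^{-1/2}+\alpha+e^{-1/(24\sqrt\alpha)}$, so $\beta_\alpha\to0$ as $\alpha\to0$.

Average over $T$ and take $\delta^3=\beta_\alpha\rho/(n\,\mathrm E\Theta)$. Some pair of codebooks then has loss at most $(3+o(1))(\beta_\alpha\rho)^{1/3}(n\,\mathrm E\Theta)^{2/3}$. Since $C\to\ln2$ as $\varepsilon\to0$, a small enough $\alpha$ proves the claim. ∎

## VI. Conclusion and Future Work

Under Assumption 1, the least loss for in-order delivery over a channel that dies is asymptotic to $\frac32(C\rho)^{1/3}Jn^{2/3}$ for all codes on erasure channels and for linear codes on BSCs. Tree codes whose rate follows the hazard rate attain it. Several questions remain.

- For unrestricted codes on the BSC we have only bounds on the constant. Proposition 5 suggests that superposition must enter the answer.
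- For other DMCs we have proved only achievability. Our converse uses the fact that the noise takes two ordered values.
- If channel inputs cause wear [3], the lifetime depends on the code, and the backoff profile must be chosen jointly with the input law.

## References

[1] L. R. Varshney, S. K. Mitter, and V. K. Goyal, "Channels that die," arXiv:1106.2055, 2011. Journal version: "An information-theoretic characterization of channels that die," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[2] M. Zeng, R. Zhang, and S. Cui, "Outage capacity and optimal transmission for dying channels," arXiv:0905.2413.

[3] T.-Y. Wu, L. R. Varshney, and V. Y. F. Tan, "Communication over a channel that wears out," in *Proc. IEEE Int. Symp. Inf. Theory*, 2017.

[4] S. Verdú and S. Shamai, "Variable-rate channel capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] G. D. Forney, Jr., "Convolutional codes II. Maximum-likelihood decoding," *Inf. Control*, vol. 25, 1974.

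[6] S.-H. Lee, V. Y. F. Tan, and A. Khisti, "Streaming data transmission in the moderate deviations and central limit regimes," arXiv:1512.06298.

[7] S.-H. Lee, V. Y. F. Tan, and A. Khisti, "Exact moderate deviation asymptotics in streaming data transmission," arXiv:1604.06848.

[8] G. Joshi, Y. Kochman, and G. Wornell, "On throughput-smoothness trade-offs in streaming communication," arXiv:1511.08143.

[9] M. Karzand, D. J. Leith, J. Cloud, and M. Médard, "FEC for lower in-order delivery delay in packet networks," arXiv:1509.00167.

[10] E. Martinian, "Dynamic information and constraints in source and channel coding," Ph.D. thesis, MIT, 2004.

[11] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, vol. 36, 1965.

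[13] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[14] U. Erez, O. Ordentlich, and S. Shamai, "Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining," arXiv:2401.14710.

[15] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[16] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.
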